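# Polynomial-Time Bayesian Phylogenetic Inference with Dependent Sites on Trees with Short Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a phylogenetic tree is easy to compute when sites evolve independently. When substitution rates depend on molecular structure, it is generally regarded as intractable. We study models in which sites interact along a known graph of bounded degree, with rates bounded above and below. The interactions may have any fixed strength. Branch lengths must lie below a constant that does not depend on the number $n$ of taxa or the number $m$ of sites.

We construct an unbiased estimator of the likelihood, conditional on one reference sequence, whose expected running time is polynomial in $n$, $m$ and $1/\varepsilon$. Its relative error is at most $\varepsilon$ with high probability when the data evolved on the tree in question. We then treat an unknown tree, drawn from a prior with independent, identically distributed branch lengths of positive Lipschitz density. If the model is known, stationary and reversible, and $m$ exceeds a polynomial in $n/\varepsilon$, we compute the whole posterior and its normalizing constant to accuracy $\varepsilon$ in polynomial time, with high probability. Some assumption on the data is necessary: for arbitrary alignments, approximating the likelihood is NP-hard with two taxa and one short branch.

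KEY WORDS: phylogenetics; dependent sites; Bayesian inference; sequential Monte Carlo; particle Markov chain Monte Carlo; computational complexity.

## 1 Introduction

Likelihood-based phylogenetics rests on the peeling recurrence of Felsenstein (1981), which treats one site at a time. Real sites interact, through neighbouring nucleotides (Jensen and Pedersen 2000) and through the folded structure of proteins and RNA (Robinson et al. 2003; Rodrigue et al. 2005). Simulations show that ignoring these interactions reduces the accuracy of estimated trees (Nasrallah et al. 2011). Once they are included, however, peeling requires a sum over entire ancestral sequences.

Wang, Bouchard-Côté and Doucet (2015) gave this difficulty as a modelling motivation for their Combinatorial Sequential Monte Carlo (CSMC) method. They noted that the intractable likelihood had confined structure-dependent models to forward simulation. They suggested that sequential constructions, combined with endpoint-conditioned simulation of latent sequences, could make these models usable for inference. Their consistency theorem lets the number of particles tend to infinity, so it leaves open whether this can be done at polynomial cost.

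The finite-sample guarantees for such likelihoods that we know of concern two sequences. Mathews and Schmidler (2025a) analyse an importance sampler whose cost is exponential in the number of sites at which the sequences differ. Mathews and Schmidler (2025b) use tempered sequential Monte Carlo (SMC) with block updates to replace this number by the size of the largest cluster of such sites. Their main theorems assume $O(\sqrt m)$ differences among $m$ sites, and a branch length of order at most $m^{-1/2}$. A phylogeny with constant branch lengths has a positive density of substitutions. Its ancestral sequences are hidden, so the clusters are not observed, and the tree itself is unknown.

Our first contribution is a polynomial-time likelihood estimator for any number of taxa and sites (Proposition 2). It allows any topology, any contact graph of bounded degree and any fixed bound on the ratio of rates. It needs no mixing or high-temperature condition on the substitution process. It does need branches shorter than a constant, and data that evolved on the tree. The estimator is unbiased on every alignment, so it can be used in particle Markov chain Monte Carlo (MCMC). At stationarity, and for data from the prior, the resulting chain tracks the one that uses exact likelihoods (Corollary 3).

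Our second contribution is a polynomial-time algorithm for the full posterior over topologies and branch lengths (Proposition 6). Here the model is known, stationary and reversible, the sequences are polynomially long, and the tree is drawn from a regular prior on short branches. The prior need not keep branch lengths away from zero. Both contributions concern typical data, and Proposition 7 shows that the worst case is NP-hard.

Several ingredients come from earlier work. Exchanging disagreement clusters between two samples goes back to van den Berg (1993). Galanis and Štefankovič (2026) use this exchange to prove weak Poincaré inequalities for spin systems and combine them with annealing; see also Huang et al. (2024). Lemma 9 below is a version of that argument. Growing a forest with the help of reconstructed ancestral sequences follows Daskalakis et al. (2011) and especially Mihaescu et al. (2013), who assume independent sites. Correcting a biased statistic by simulation is indirect inference (Gouriéroux et al. 1993). The main new estimates are Lemmas 8 and 10. The first controls latent histories uniformly over interacting models. The second shows that parsimony distances determine the local geometry of the tree, even at scales much smaller than their bias.

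## 2 Background and notation

### 2.1 Trees and dependent-site models

Let $X$ be a set of $n\ge2$ taxa. A tree $t$ is an unrooted binary $X$-tree with positive branch lengths $b(e)$ on its $p=2n-3$ edges. We fix a reference taxon $o$ and direct the edges away from it. Every internal vertex then has two child edges.

A sequence is an element of $\Sigma^m$, where $|\Sigma|=q\ge2$. Along each edge it follows a continuous-time Markov chain, in which site $i$ of the sequence $x$ changes to the letter $a\ne x_i$ at rate $\theta_i(x,a)$. The chains on two child edges are independent given their common starting point. We write $\xi_v$ for the sequence at a point $v$ of the tree, and $\mathcal Y=(y_x)_{x\in X}$ for the sequences at the leaves.

**Assumption 1.** *There is a known contact graph on the sites whose closed neighbourhoods have at most $\Delta$ elements. The rate $\theta_i(x,a)$ depends on $x$ only through the closed neighbourhood of $i$, and $1/\kappa\le\theta_i(x,a)\le1$.*

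The upper bound only fixes the unit of time. The numbers $q,\kappa,\Delta$ are arbitrary but fixed. Unless stated otherwise, the constants denoted by $C$ and the degrees of polynomials depend only on them. So does the small constant $g_0>0$, which is determined in the proofs. Running times count real arithmetic, elementary functions and uniform random draws at unit cost.

We use the usual construction from clocks. Each site has an independent Poisson clock of rate $q$ along the tree. Each ring carries a uniform letter $a$ and a uniform number $U\in[0,1]$. The site changes to $a$ if $a\ne x_i$ and $U\le\theta_i(x,a)$.

### 2.2 Likelihood and substitution histories

The likelihood in this paper is
$$L(\theta,t)=\mathbb P(\mathcal Y\mid y_o,\theta,t).$$
For a stationary reversible model with equilibrium $\mu$, the unconditional likelihood is $\mu(y_o)L(\theta,t)$. The first factor does not involve the tree.

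A *cell* is a pair $c=(e,i)$ of an edge and a site, so there are $N=pm$ cells. Rescale each edge to $[0,1]$. A *history* $\omega$ assigns to each cell a step function $\omega_c:[0,1]\to\Sigma$, with $J_c$ jumps. It is *consistent* if the paths at each site agree at the vertices and match $\mathcal Y$ at the leaves. Let $\lambda$ be counting measure on the successive letters of a path, times Lebesgue measure on its ordered jump times.

Write $x(s)$ for the sequence at position $s$ of the edge $e$, and set
$$H_c=\sum_{\text{jumps }s\text{ of }\omega_c}\log\frac1{\theta_i(x(s-),x_i(s))}+b(e)\int_0^1\sum_{a\ne x_i(s)}\theta_i(x(s),a)\,ds .$$
Then $0\le H_c\le J_c\log\kappa+qb(e)$. With $H=\sum_cH_c$, define for $\beta\in[0,1]$
$$\pi_\beta(d\omega)=\mathbf 1[\omega\text{ consistent}]\,\exp(-\beta H)\prod_{c=(e,i)}b(e)^{J_c}\lambda(d\omega_c).\tag{1}$$
Let $\|\pi_\beta\|$ be the total mass and $\bar\pi_\beta=\pi_\beta/\|\pi_\beta\|$. The formula for the path density of a Markov chain gives $\|\pi_1\|=L(\theta,t)$, and $\bar\pi_1$ is the conditional law of the history.

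Up to a known factor, $\pi_0$ is an independent-site Jukes–Cantor model. Peeling computes $\|\pi_0\|$. Peeling followed by endpoint-conditioned simulation (Hobolth and Stone 2009) samples exactly from $\bar\pi_0$, also when some cells are held fixed.

Two cells are *adjacent* if they have the same edge and their sites are at contact distance at most two, or if they have the same site and their edges meet. Closed neighbourhoods in this graph have at most $d=\Delta^2+4$ cells. Hence there are at most $Nd^{2k}$ connected sets of $k$ cells. We write $\partial D$ for the cells outside $D$ that are adjacent to $D$.

The density (1) is a product of factors, each involving a set of mutually adjacent cells. In particular, the law of $\omega_D$ given the other cells depends only on $\omega_{\partial D}$.

## 3 Methodology

### 3.1 Estimating the likelihood

We move from $\pi_0$ to $\pi_1$ by annealed importance sampling (Neal 2001), which is an SMC sampler with one particle (Del Moral et al. 2006). Let $\mathcal D$ be the family of connected sets of at most $k$ cells. A *block update* at level $\beta$ has three steps.

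1. Choose $D\in\mathcal D$ uniformly.
2. Propose new paths on $D$ from $\bar\pi_0(\cdot\mid\omega_{D^c})$. Accept them with probability $\exp(-\beta\sum_{c\in D\cup\partial D}H_c)$, evaluated at the proposed history.
3. Repeat step 2 until the first acceptance, but at most $\lceil\exp(C_1k)\rceil$ times. If every trial fails, keep the current paths.

The constant $C_1$ is fixed in Lemma 9.

**Algorithm 1: Likelihood estimation**

1. Sample $\omega_0\sim\bar\pi_0$.
2. For $r=1,\dots,R$, obtain $\omega_r$ from $\omega_{r-1}$ by $T$ block updates at level $r/R$.
3. Return $\omega_R$ and $\hat L=\|\pi_0\|\exp\big(-R^{-1}\sum_{r=0}^{R-1}H(\omega_r)\big)$.

**Proposition 2.** *Given $\varepsilon\in(0,1)$, the parameters $k,R,T$ can be chosen so that the following hold.*

*(a) Under Assumption 1, for every tree with branch lengths at most $2g_0$ and every $\mathcal Y$, we have $\mathbb E\hat L=L(\theta,t)$. The expected running time is polynomial in $n$, $m$ and $1/\varepsilon$.*

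*(b) Fix a contact graph and a tree $t^*$ with branch lengths $b^*(e)\le g_0$. Let $\mathcal Y$ evolve on $t^*$ from any $y_o$, under any single-site substitution rates bounded by one. With probability at least $1-\varepsilon$, the data satisfy*
$$\mathbb E\Big[\,\big|\hat L/L(\theta,t)-1\big|\ \Big|\ \mathcal Y\Big]\le\varepsilon,\qquad \big\|\mathrm{Law}(\omega_R\mid\mathcal Y)-\bar\pi_1\big\|_{\rm TV}\le\varepsilon,$$
*simultaneously for all $\theta$ satisfying Assumption 1 on that graph, and all $t$ with the topology of $t^*$ and $b^*/2\le b\le2b^*$.*

The model being evaluated need not be the one that generated the data. Reversibility is not assumed, and branches may be arbitrarily short.

The proof is in the appendix, and its idea is as follows. Two histories with the same leaves cannot differ on a large part of a binary tree unless one of them has proportionally many substitutions there. On short branches this is unlikely, whatever the interactions. Two independent conditional histories therefore differ only on clusters of logarithmic size. There are polynomially many possible clusters, and each can be resampled in polynomial time.

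### 3.2 Particle Markov chain Monte Carlo

Wang et al. (2015) infer trees and evolutionary parameters jointly by placing an unbiased estimator inside a Metropolis–Hastings ratio (Andrieu and Roberts 2009; Andrieu et al. 2010). By Proposition 2(a), using $\hat L$ in this way leaves the exact posterior invariant. Part (b) appears to cover only trees near the true one. This is enough, because a posterior draw has the same joint law with the data as the truth does.

**Corollary 3.** *Fix $y_o$. Take any prior on $(\theta,t)$ supported on models satisfying Assumption 1 and trees with branch lengths at most $g_0$, and draw $\mathcal Y$ from the prior predictive law. For any proposal, consider the Metropolis–Hastings chain that uses $L$ and the pseudo-marginal chain that uses $\hat L$, both started at stationarity. They can be coupled so that their values of $(\theta,t)$ agree for $S$ steps with probability at least $1-9S\varepsilon$, averaged over $\mathcal Y$.*

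*Proof.* Let $W=\hat L/L$, and let $\bar\varepsilon$ be the posterior mean of $\mathbb E|W-1|$. Since $\mathbb E|W-1|\le2$ always, Proposition 2 shows that $\bar\varepsilon$ has mean at most $3\varepsilon$ over $\mathcal Y$.

Give the two chains the same initial state, proposals and acceptance variables. For a proposed move, let $a$ be the posterior density times the proposal density, and let $a'$ be the same quantity for the reverse move. At stationarity the stored estimate is size-biased. The probability of a first disagreement at a given step is therefore at most the integral, over moves, of
$$\mathbb E\big|\min(aW,a'W')-W\min(a,a')\big|\le2a\,\mathbb E|W-1|+a'\,\mathbb E|W'-1|.$$
The right side integrates to $3\bar\varepsilon$. □

This holds for all $n$ and $m$, however diffuse the posterior. It does not assert that the exact chain mixes rapidly. We now give an algorithm that needs no such assumption.

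### 3.3 A poset of unrooted forests

**Assumption 4.** *The rates $\theta$ are known and reversible with respect to a law $\mu$ on $\Sigma^m$, and $y_o\sim\mu$.*

The process can then be rooted at any point. Its restriction to a subset of the taxa is the same process on the subtree they span. The *nodes* of such a subtree are its leaves and branch points, and its *edges* are the paths between consecutive nodes. We never need to evaluate $\mu$ or to sample from it.

As in CSMC, we pass from isolated taxa to a tree by $n-1$ merges. Our partial states are unrooted forests, and a merge may join any point of one tree to any point of another. A single forest is kept at each rank.

For a node $u$ of a subtree $t_1$, we estimate $\xi_u$ site by site from the leaves of $t_1$. If $u$ is a leaf, take the observed letter. Otherwise root $t_1$ at $u$ and compute the sets of Fitch (1971). A leaf receives the set containing its letter. Any other node receives the intersection of its children's sets if this is nonempty, and their union if it is empty. The estimate $\hat\xi_u(i)$ is a letter lying in the largest number of the three sets next to $u$, with ties broken in a fixed order.

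For a node $u$ of $t_1$ and a node $v$ of $t_2$, let
$$F_{uv}=\frac1m\sum_{i=1}^m\mathbf 1[\hat\xi_u(i)\ne\hat\xi_v(i)].$$
If a tree $t'$ contains $t_1$ and $t_2$, let $\Phi_{uv}(t';x)$ be the mean of $F_{uv}$ when the process runs on $t'$ outward from $\xi_u=x$. Estimating it needs only forward simulation.

Let $g\le g_0$ bound the branch lengths, and put
$$\gamma=200\kappa qg,\qquad f=m^{-0.005},\qquad\delta=m^{-0.4},\qquad\sigma=m^{-0.46}.$$
Below, $\hat\Phi_{uv}(t')$ estimates $\Phi_{uv}(t';y_o)$ by an average of $m^2$ fresh simulations.

**Algorithm 2: Forest merging**

Start from the isolated taxa and draw $V$ uniformly from $[0,1]$. Repeat the following $n-1$ times.

1. For each pair of trees $t_1,t_2$ in the forest, form *candidates* $t'$ by joining a point $z_1'$ of $t_1$ to a point $z_2'$ of $t_2$ with an edge of length $\ell'\in[0,3g]$. All three range over grids of mesh $\sigma$. A candidate *passes* if $|F_{uv}-\hat\Phi_{uv}(t')|\le\delta$ for all nodes $u$ of $t_1$ and $v$ of $t_2$ within distance $0.9\gamma$ of each other in $t'$.
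2. Select a passing candidate that minimizes $\lfloor2\ell'/f+V\rfloor$. Break ties by a fixed order on pairs of leaf sets, and then arbitrarily. Replace its two trees by the candidate.
3. On the merged tree, repeat $m$ times the simultaneous update $b(e)\leftarrow b(e)+(F_{uv}-\hat\Phi_{uv})/q$ of all edges $e=uv$. Here both ancestral estimates use the whole merged tree.

Report failure if no candidate passes or if a length leaves $[0,4g]$.

**Proposition 5.** *Suppose that Assumptions 1 and 4 hold, that $g\le g_0$ is fixed, and that $m$ is sufficiently large. Let the data evolve on a tree with $n\le m^{0.001}$ taxa and all branch lengths in $[f,g]$. Algorithm 2 runs in expected time polynomial in $m$. With probability at least $1-m^{-0.05}$, it returns the true topology and every branch length to within $m^{-0.45}$.*

### 3.4 The full posterior

Take any prior on topologies whose probabilities can be evaluated efficiently. Independently, let the branch lengths be independent with a common density $p_{\rm bl}$, positive and Lipschitz on its support $[0,g]$, where $g\le g_0$. An example is the non-clock prior of Wang et al. (2015), with uniform topologies and exponential lengths, truncated at $g$.

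**Proposition 6.** *Suppose that Assumptions 1 and 4 hold, that the tree is drawn from this prior, and that the data evolve on it. There is a constant $C_2$, depending also on $g$ and $p_{\rm bl}$, such that the following holds whenever $m\ge(n/\varepsilon)^{C_2}$. In expected time polynomial in $m$, one can compute a topology, a Gaussian law for its branch lengths, and a number $\hat Z$. With probability at least $1-\varepsilon$, the resulting law on trees is within $\varepsilon$ of the posterior in total variation, and*
$$\big|\hat Z/\mathbb P(\mathcal Y\mid y_o,\theta)-1\big|\le\varepsilon .$$

The method runs Algorithm 2, evaluates the likelihood at $O(n^2)$ nearby trees with Algorithm 1, and fits a quadratic to the logarithms. The proofs of Propositions 5 and 6 are in the appendix.

## 4 Examples

### 4.1 Selection on molecular structure

Let $\mathcal H(x)$ be a sum of uniformly bounded energy terms. Suppose that each term involves a bounded number of sites, and that each site occurs in a bounded number of terms. Contact potentials on a fixed protein fold have this form, as do stacking energies on a fixed RNA structure.

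Take a reversible mutation rate matrix with positive off-diagonal entries. Multiply each rate by a fixation factor such as $\exp(s/2)$ or $s/(1-\exp(-s))$, where $s$ is the decrease in $\mathcal H$. After a change of time unit, Assumption 1 holds. The chain is reversible with respect to the mutational equilibrium reweighted by $\exp(-\mathcal H)$. Our results apply even when this law is strongly multimodal. They do not cover models that forbid some single-letter substitutions, such as those creating stop codons.

### 4.2 A hard alignment

**Proposition 7.** *There is a $\kappa$ with the following property. Fix $q\ge2$, $\Delta=4$ and a branch length $b\le1/(\kappa q^2)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time randomized algorithm approximates the two-taxon likelihood within a factor $2^m$, for all alignments and all reversible models satisfying Assumption 1.*

*Proof.* Take a cubic contact graph with independence number $\iota\ge m/4$. Let $\theta_i(x,a)=1$ if all three neighbours of $i$ carry the letter $0$, and $\theta_i(x,a)=1/\kappa$ otherwise. The generator is symmetric, hence reversible. Let the two sequences be $0^m$ and $1^m$.

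Consider the histories in which each site jumps once, with a maximum independent set jumping in the first half of the branch and the other sites in the second half. They give
$$L\ge\kappa^{\iota-m}(b/2)^m\exp(-qbm)\ge\kappa^{\iota-m}(b/4)^m.$$
In any history, the sites that jump exactly once, and do so at rate one, form an independent set. If $m_2$ sites jump more than once, the product of the rates is therefore at most $\kappa^{\iota-m+m_2}$. Hence
$$L\le\kappa^{\iota-m}\Big(b+\kappa\sum_{j\ge2}(qb)^j/j!\Big)^m\le\kappa^{\iota-m}(2b)^m.$$
An approximation within $2^m$ thus determines $\iota$ to within $m\log8/\log\kappa$. For some absolute $c>0$, approximating the independence number of a cubic graph within a factor $1+c$ is NP-hard (Alimonti and Kann 2000). It suffices to take $\kappa$ large. □

## 5 Conclusion and discussion

On trees with short branches, the dependent-site likelihood is intractable on some alignments but can be approximated in polynomial time on those that the models generate. For known stationary reversible models and long sequences, the same is true of the entire posterior. The threshold $g_0$ does not shrink with $n$ or $m$. The results therefore allow a number of substitutions of order $nm$, and taxa that are arbitrarily far apart.

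The guarantees are theoretical. The proofs give a small $g_0$ and large exponents, and we have not tested the algorithms numerically. We make no claim about the number of particles that CSMC needs with its natural forest extension. We also do not compute $\mu(y_o)$. It cancels from the posterior on trees when $\theta$ is known, but it would enter an unconditional comparison of models.

Two questions remain. In Proposition 6 the sequences are long enough for the posterior to settle on one topology. For shorter sequences, Corollary 3 removes the difficulty caused by the likelihood, but an efficient sampler on tree space is still needed. We also do not know whether typical data remain tractable on long branches with general contact graphs.

## Appendix: Proofs

### A.1 Proof of Proposition 2

Let $\omega^*$ be the history that generated the data, and let $A^*$ be the set of cells in which it jumps. For a consistent history $\omega$, let $\mathrm{Dev}(\omega)$ be the set of cells where $\omega_c$ and $\omega_c^*$ are not the same constant path. It contains every cell in which either history jumps. Call $\omega$ *$k$-tame* if every connected set $S$ of cells satisfies
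$$|S\cap\mathrm{Dev}(\omega)|+\sum_{c\in S}J_c(\omega)<\tfrac12\max(|S|,k).$$
Let $\zeta_k$ be the supremum of $\bar\pi_\beta(\omega\text{ is not }k\text{-tame})$ over $\beta\in[0,1]$ and all $(\theta,t)$ allowed in Proposition 2(b). It is a function of $\omega^*$, and the algorithm does not use it.

**Lemma 8.** *For every $\eta>0$, if $g_0$ is small enough then $\mathbb E\zeta_k\le N\eta^k$ for all $k\ge1$.*

*Proof.* Fix a nonempty set $D$ of cells and an integer $j\ge0$. Let $E_{D,j}$ be the event that $D$ is a union of components of $\mathrm{Dev}(\omega)$ and that $\omega$ has $j$ jumps in $D$.

Suppose this event occurs, and let $(e,i)\in D$ have no jump in either history. The two histories then carry different letters on this cell, so the lower end of $e$ is not a leaf. Both child cells at site $i$ belong to $\mathrm{Dev}(\omega)$, and hence to $D$. Each cell has at most one parent, so at most half the cells of $D$ are of this kind. Thus $j+|D\cap A^*|\ge|D|/2$, which implies
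$$j+|D\cap A^*|\ge(|D|+j)/3.\tag{2}$$

Condition on $\omega_{D^c}$. The event is possible only if every cell of $\partial D$ carries the same constant path as in $\omega^*$. The conditional weight of a consistent configuration on $D$ is
$$\prod_{c\in D}b(e)^{J_c}\,\exp\Big(-\beta\sum_{c\in D\cup\partial D}H_c\Big).$$
The configurations with $j$ jumps have total weight at most $q^{|D|}(2g_0q|D|)^j/j!\le C^{|D|+j}g_0^j$.

For a lower bound on the normalizing constant, give each cell of $D$ the endpoints it has in $\omega^*$. Use no jump if they agree and one jump if they differ. These configurations are consistent, and there are no jumps in $\partial D$. Their total weight is therefore at least $C^{-|D|}\prod_{(e,i)\in D\cap A^*}b^*(e)$. Using (2) and $b^*(e)\le g_0$, we obtain
$$\bar\pi_\beta(E_{D,j})\le(Cg_0^{1/3})^{|D|+j}\prod_{(e,i)\in D\cap A^*}b^*(e)^{-2},$$
uniformly in $\beta,\theta,t$.

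A probability is at most its square root. The set $A^*$ is contained in the set of cells whose clock rings, and these events are independent with probabilities at most $qb^*(e)$. Hence $\mathbb E\prod_{D\cap A^*}b^*(e)^{-1}\le(1+q)^{|D|}$, and
$$\mathbb E\sup\bar\pi_\beta(E_{D,j})\le(Cg_0^{1/6})^{|D|+j}.$$

Now suppose that $S$ violates tameness. Let $D$ be the union of the components of $\mathrm{Dev}(\omega)$ that meet $S$, let $j$ be the number of jumps in $D$, and put $s=|D|+j$. Then $s\ge\max(|S|,k)/2$, and $S\cup D$ is connected with at most $3s$ cells. For a given $s$ there are therefore at most $NC^s$ possible pairs $(D,j)$. It follows that $\mathbb E\zeta_k\le N\sum_{s\ge k/2}(Cg_0^{1/6})^s\le N\eta^k$. □

**Lemma 9.** *The block update kernel $P$ at level $\beta$ is reversible for $\bar\pi_\beta$ on every input. In the setting of Proposition 2(b), every function $\phi$ with values in $[0,1]$ satisfies*
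$$\mathrm{Var}_{\bar\pi_\beta}(P^T\phi)\le|\mathcal D|\,(1/T+2\zeta_k).$$

*Proof.* Write $\mathbb E_D$ and $\mathrm{Var}_D$ for the conditional mean and variance given $\omega_{D^c}$. An accepted proposal is an exact draw from $\bar\pi_\beta(\cdot\mid\omega_{D^c})$. The probability $a_D$ that some trial succeeds depends only on $\omega_{D^c}$. The update of $D$ is thus the operator $a_D\mathbb E_D+(1-a_D)I$, which is self-adjoint and positive semidefinite. So is $P$, and its Dirichlet form is
$$\mathcal E(\phi)=|\mathcal D|^{-1}\sum_{D\in\mathcal D}\mathbb E[a_D\mathrm{Var}_D\phi].$$

Under $\bar\pi_0$, given all endpoints, each cell independently has at most one jump with probability at least $1/2$. If $\omega$ is tame, then $\partial D$ contains at most $dk/2$ jumps, because $D\cup\partial D$ is connected. A trial then succeeds with probability at least $\exp(-C_1k)$ for a suitable $C_1$. Hence $a_D\ge1/2$ on tame histories.

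Let $\omega,\omega'$ be independent draws from $\bar\pi_\beta$. Let $G$ be the event that every component of $\{c:\omega_c\ne\omega'_c\}$ has at most $k$ cells. This set lies in $\mathrm{Dev}(\omega)\cup\mathrm{Dev}(\omega')$. So $G$ holds if both histories are tame, and $\mathbb P(G^c)\le2\zeta_k$.

Each factor of (1) meets at most one component. Exchanging $\omega$ and $\omega'$ on a component therefore preserves their joint law. We may thus regard the orientations of the components as independent fair signs, and reversing all the signs exchanges $\omega$ with $\omega'$. For any function $h$ of such signs, Fourier expansion gives
$$\mathbb E\big(h(s)-h(-s)\big)^2\le\sum_l\mathbb E\big(h(s)-h(s^{(l)})\big)^2,$$
where $s^{(l)}$ has its $l$th sign reversed. Consequently
$$\mathrm{Var}\,\phi\le\zeta_k+\tfrac12\sum_{D\in\mathcal D}\mathbb E\Big[\mathbf 1[\omega_{\partial D}=\omega'_{\partial D}]\big(\phi(\omega)-\phi(\omega'_D,\omega_{D^c})\big)^2\Big]\le\zeta_k+\sum_{D\in\mathcal D}\mathbb E\,\mathrm{Var}_D\phi .$$
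The second inequality holds because, when the boundaries agree, $\omega_D$ and $\omega'_D$ are conditionally independent with the same law.

Combining this with the bound on $a_D$ gives $\mathrm{Var}\,\phi\le2|\mathcal D|(\mathcal E(\phi)+\zeta_k)$. Apply this to $P^T\phi$. The spectrum of $P$ lies in $[0,1]$, so $\mathcal E(P^T\phi)\le\sup_{0\le x\le1}(1-x)x^{2T}\le1/(2T)$. □

*Proof of Proposition 2.* Let $M=\lceil CN/\varepsilon\rceil$ with $C$ large, and choose
$$k=\lceil\log M\rceil,\qquad R=M^5,\qquad T=|\mathcal D|M^{32}.$$
Both $|\mathcal D|\le Nd^{3k}$ and $\exp(C_1k)$ are polynomial in $M$. Each proposed path has a bounded expected number of jumps. The expected running time is therefore polynomial.

By invariance of the kernels and induction on $r$, the law of $\omega_r$ weighted by $\|\pi_0\|\exp(-R^{-1}\sum_{l<r}H(\omega_l))$ is $\pi_{r/R}$. Taking $r=R$ proves (a).

For (b), Lemma 8 and Markov's inequality give $\zeta_k\le M\eta^k$ with probability at least $1-\varepsilon$. Choose $\eta$, depending only on $d$, so that this implies $|\mathcal D|\zeta_k\le M^{-32}$. Fix such an $\omega^*$. We have $H\le M^2$ on tame histories, and $\bar\pi_0H\le CN\le M^2$.

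The density $h$ of $\bar\pi_{(r-1)/R}$ with respect to $\bar\pi_{r/R}$ is at most $\exp(H/R)$, which is at most $3$ on tame histories. Thus $h$ is within $\zeta_k$ of $\min(h,3)$ in $L^1(\bar\pi_{r/R})$. Lemma 9 gives
$$\|P^Th-1\|_1\le2\zeta_k+3\sqrt{3M^{-32}}\le\tau:=8M^{-16}.$$
By induction, the law of $\omega_r$ is within $r\tau$ of $\bar\pi_{r/R}$ in total variation. This proves the claim about $\omega_R$.

Let $\mathcal G$ be the event that $\omega_0,\dots,\omega_{R-1}$ are all tame. Then $\mathbb P(\mathcal G^c)\le2R^2\tau$. Put
$$z=\log\frac{\|\pi_0\|}{\|\pi_1\|}=\int_0^1\bar\pi_\beta H\,d\beta .$$
The integrand is nonnegative and nonincreasing. So $0\le z\le CN$, and its left Riemann sum with $R$ terms is at most $z+M^2/R$.

Let $W=\hat L/L$, so that $-\log W=R^{-1}\sum_{r<R}H(\omega_r)-z$. On $\mathcal G$ we may replace $H$ by $\min(H,M^2)$, which gives
$$\mathbb E[-\mathbf 1_{\mathcal G}\log W]\le M^2/R+R\tau M^2+z\,\mathbb P(\mathcal G^c).$$
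Also $\mathbb E[\mathbf 1_{\mathcal G}(W-1)]\le\mathbb P(\mathcal G^c)$, since $\mathbb EW=1$. The inequality $(\sqrt w-1)^2\le w-1-\log w$ now yields
$$\mathbb E[\mathbf 1_{\mathcal G}(\sqrt W-1)^2]\le M^{-3}+40M^{-4}.$$
Finally,
$$\mathbb E|W-1|=2\mathbb E(1-W)_+\le2\mathbb P(\mathcal G^c)+4\,\mathbb E\big[\mathbf 1_{\mathcal G}|\sqrt W-1|\big]\le1/M\le\varepsilon.\qquad\square$$

### A.2 Proof of Proposition 5

**Lemma 10.** *Let $\gamma$ be small enough in terms of $q,\kappa,\Delta$. Let $t_1,t_2$ be subtrees spanned by leaves of a tree $t'$, and suppose that all their edges have length at most $\gamma$. Let $u$ be a node of $t_1$ and $v$ a node of $t_2$, and run the process outward from $\xi_u=x$.*

*(a) Both estimates at site $i$ are correct outside an event of probability at most $C\gamma^2$ that depends only on the clock of site $i$.*

*Suppose in addition that $u$ and $v$ are within distance $\gamma$. Then:*

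*(b) $\mathrm{Var}\,F_{uv}\le C/m$. Changing one letter of $x$ changes $\Phi_{uv}(t';x)$ by at most $C/m$.*

*(c) For each edge $e$ of $t'$,*
$$\frac{\partial\Phi_{uv}}{\partial b(e)}=\rho_e\mathbf 1[e\text{ lies between }u\text{ and }v]+\epsilon_e,\qquad\frac1\kappa\le\rho_e\le q,\qquad|\epsilon_e|\le C\sqrt\gamma .$$
*If $t_1=t_2=t'$ and $u,v$ are adjacent, then also $\sum_e|\epsilon_e|\le C\sqrt\gamma$.*

*Proof.* *Accuracy.* Fix $i$, suppose that $u$ is not a leaf, and root $t_1$ at $u$. Mark a set of edges that includes all those on which site $i$ rings. We assign levels from the leaves upward. A leaf has level $0$. A node *transmits* $2$ if the edge above it is marked, and its level otherwise. A node whose children transmit $c_1,c_2$ has level $\min(2,(c_1+c_2-1)_+)$.

Checking the pairs $(0,0),(0,1),(1,1),(0,2)$ gives two facts by induction. At level $0$ the Fitch set consists of the true letter. At level $1$ it contains the true letter. Likewise, $\hat\xi_u(i)$ is correct if the three values transmitted to $u$ sum to at most $2$.

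Let $B$ be the set of nodes of positive level that are joined to $u$ through nodes of positive level. Let $j$ be the number of marks on the $2|B|+3$ child edges of $B\cup\{u\}$. Summing the recursion over $B$ shows that the values transmitted to $u$ sum to at most $2j-|B|$. Hence $j\ge|B|/2$, and the estimate is correct if $j\le1$.

There are at most $C^l$ possible sets $B$ of size $l$. If only the ringing edges are marked, then
$$\mathbb P(j\ge2)\le\sum_{l\ge0}C^{l+1}(q\gamma)^{\max(2,\,l/2)}\le C\gamma^2.$$
The same argument applies to $v$, which proves (a).

*Locality.* Given the marks, $\hat\xi_u(i)$ is a function of the true letters at the children of $B\cup\{u\}$ that lie outside $B$, since these have level $0$. Let $K-1$ be the largest value of $|B|$, over both $u$ and $v$, when the ringing edges and at most one further edge are marked. For a leaf take $B$ empty. The same count gives $\mathbb P(K=l)\le C^l(q\gamma)^{(l-3)_+/2}$, and so $\mathbb P(K=l)\le C\,100^{-l}$.

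Let $U_l$ be the subtree of $t'$ spanned by the nodes within $l$ edges of $u$ in $t_1$ or of $v$ in $t_2$. It is a union of at most $6\cdot2^l$ paths from $u$, each of length at most $(l+1)\gamma$. Write $F_i=\mathbf 1[\hat\xi_u(i)\ne\hat\xi_v(i)]$. Suppose that the evolution is modified in a way that adds at most one ring at site $i$, removes none there, and leaves the letters of site $i$ on $U_K$ unchanged. Then $F_i$ is unchanged.

Let $I_{l,h}$ be the event that, along one of the paths of $U_l$, rings occur in order at sites $i_1,\dots,i_h=i$, with consecutive sites equal or in contact. Then
$$\mathbb P(I_{l,h})\le6\cdot2^l\,\frac{(q\Delta\gamma(l+1))^h}{h!}\le C\,6^l(q\Delta\gamma)^h.$$
Put $I_h=I_{K,h}$. By Cauchy–Schwarz, applied separately for each value of $K$,
$$\mathbb E[2^K\mathbf 1_{I_h}]\le C(q\Delta\gamma)^{h/2}.\tag{3}$$
A disagreement between two evolutions can reach an unaltered site only when that site rings while a neighbour disagrees. So if we alter initial letters or clocks only at contact distance at least $h\ge1$ from $i$, then $F_i$ changes only on $I_h$.

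*Part (b).* At most $\Delta^h$ sites lie within distance $h$ of a given site. Summing (3) over $i$ therefore gives the bound for a change of one letter.

If $i$ and $i'$ are at distance at least $2h$, recompute $F_i$ with the clocks at distance at least $h$ from $i$ deleted, and do the same for $i'$. The two new variables are independent. Thus $|\mathrm{Cov}(F_i,F_{i'})|\le C(q\Delta\gamma)^{h/2}$. The sum of these bounds over $i'$ is at most $C$ when $\gamma$ is small.

*Part (c).* The derivative of $\mathbb EF_i$ with respect to $b(e)$ is $q$ times the sum, over sites $i'$, of the expected change in $F_i$ when an independent ring is inserted at site $i'$ at the end of $e$. There is no change unless $e\subset U_K$. If $i'$ is at distance $h\ge1$ from $i$, a change also requires $I_h$.

Now take $i'=i$. Outside $I_1$, site $i$ has no other ring on $U_K$. So $j\le1$, and both estimates are correct before and after the insertion. Then $F_i$ changes from $0$ to $1$ if the ring causes a substitution and $e$ lies between $u$ and $v$, and otherwise it stays $0$.

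Let $\rho_e$ be the expected total substitution rate at the end of $e$, divided by $m$. It lies in $[1/\kappa,q]$. We have obtained the stated formula, with
$$|\epsilon_e|\le\frac Cm\sum_i\sum_{h\ge1}\Delta^h\,\mathbb P(e\subset U_K,\ I_h).$$
By (3) this is at most $C\sqrt\gamma$. In the special case, $U_K$ has at most $6\cdot2^K$ edges, so (3) bounds the sum over $e$ as well. □

From here on, $m$ is large and implied constants may depend on $g$.

**Lemma 11.** *Under Assumptions 1 and 4, let $t_1,t_2$ be fixed subtrees of the true tree $t^*$ with edges of length at most $\gamma$, and let $u,v$ be nodes of them.*

*(a) If $u,v$ are within distance $\gamma$, then $\mathbb P(|F_{uv}-\Phi_{uv}(t^*;y_o)|>\sigma)=O(nm^{-0.08})$.*

*(b) If their distance is at least $\gamma/2$, then $F_{uv}\ge25qg$ except with probability exponentially small in $m$.*

*Proof.* Let $\phi=\Phi_{uv}(t^*;\cdot)$, let $Q$ be the generator, and let $s\le2ng$ be the distance from $o$ to $u$. Reversibility and the spectral theorem give
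$$\mathbb E\big(\phi(\xi_u)-\phi(y_o)\big)^2=2\langle\phi,(I-\exp(sQ))\phi\rangle_\mu\le2s\langle\phi,-Q\phi\rangle_\mu\le s\,qm\,(C/m)^2.$$
The last step uses Lemma 10(b). Rooting the process at $u$, the same lemma gives $\mathbb E(F_{uv}-\phi(\xi_u))^2\le C/m$. Chebyshev's inequality proves (a).

For (b), root at $u$ and consider the final stretch of length $\gamma/2$ on the path to $v$. Suppose that site $i$ rings exactly once there, with $a\ne\xi_u(i)$ and $U\le1/\kappa$. Then $\xi_v(i)=a\ne\xi_u(i)$. Given $\xi_u$, these events are independent and have probability at least $\gamma/(4\kappa)=50qg$. The error events of Lemma 10(a) are also independent across sites, and have probability at most $C\gamma^2\le qg$. Apply Hoeffding's inequality to both families. □

*Proof of Proposition 5.* *An ideal run.* Given $V$, define a run on the true tree. At each rank it merges the two spanned subtrees whose true distance $\ell$ minimizes $\lfloor2\ell/f+V\rfloor$, with the same rule for ties. We claim that its subtrees stay disjoint and that their edges have length at most $3g$.

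Contract each current subtree to a point. All other vertices have degree three. Looking at the end of a longest path shows that two of the subtrees are within distance $2g$. The selected distance exceeds the minimum by less than $f/2$, so it is at most $3g$. If the connecting path met a third subtree, some pair would be closer by at least $f$, which is impossible. A merge only subdivides old edges and adds the connecting path, so the claim follows.

The ideal run does not depend on the data, and involves $O(n^5)$ statistics $F_{uv}$. Outside an event of probability at most $m^{-0.05}$, the following all hold.

- The conclusions of Lemma 11 hold for these statistics.
- Every simulated average is within $\sigma$ of its mean, by Hoeffding's inequality.
- For each distance $\ell$ between vertices of $t^*$, the number $2\ell/f+V$ is more than $8\kappa\delta/f$ from an integer. This fails with probability $O(n^2\delta/f)$.

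We show by induction that Algorithm 2 then follows the ideal run, with correct topologies and with length errors at most $5\kappa\sigma$ after each rank.

*Some candidate passes.* Consider two current trees. In $t^*$ they are joined at points $z_1,z_2$ by a path of length $\ell$. Unless a tree is a single taxon, its joining point is at least $f$ from each of its nodes. If $\ell\le3g$, some candidate has the true topology and every edge length within $O(\sigma)$ of the truth. By Lemma 10(c), its tested means are within $O(n\sigma)=o(\delta)$ of the true ones, so it passes.

*Every passing candidate is accurate.* Let $(z_1',z_2',\ell')$ pass. Rescale each edge of the two trees to its true length, moving $z_1'$ and $z_2'$ proportionally. This changes the tested means and distances by $O(n\sigma)$. Let $a_1$ be the distance from $z_1$ to $z_1'$, and $a_2$ the distance from $z_2$ to $z_2'$.

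Take nodes $u_0,v_0$ at the ends of the edges containing $z_1',z_2'$. For a tree with a single taxon, take that taxon. These nodes are within $11g$ in the candidate. By Lemma 10(a), their candidate mean is at most $11qg+C\gamma^2\le12qg$. Thus $F_{u_0v_0}<25qg$, and by Lemma 11(b) their true distance is below $\gamma/2$. It follows that
$$a_1+\ell+a_2\le\gamma/2+6g.$$

Suppose first that $\ell\ge\ell'$. Choose an end $u$ of the edge containing $z_1'$ such that $z_1'$ lies between $u$ and $z_1$. Choose $v$ in the same way. Deform the candidate into the true tree by sliding $z_1'$ to $z_1$, sliding $z_2'$ to $z_2$, and increasing $\ell'$ to $\ell$. Throughout, $u$ and $v$ stay within $\gamma/2+15g<0.6\gamma$. So this pair was tested, and Lemma 10 applies along the deformation.

A slide lengthens one edge between $u$ and $v$ and shortens one edge off that path. The mean $\Phi_{uv}$ is continuous when the sliding point crosses a node, because an edge of length zero has no effect on the process. By Lemma 10(c), $\Phi_{uv}$ increases throughout at rate at least $1/\kappa-C\sqrt\gamma\ge1/(2\kappa)$. If $\ell<\ell'$, use the same argument with the candidate and the true tree exchanged.

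The means at the two ends of the deformation differ by at most $2\delta$, since the candidate passed. Therefore
$$a_1+a_2+|\ell-\ell'|\le4\kappa\delta.$$
As $\delta=o(f)$, the candidate has the true topology. Its rounded length also equals the true rounded length. Step 2 therefore selects the same pair as the ideal run.

*Errors do not accumulate.* Step 3 starts with length errors $O(\delta)$. By Lemma 10(c), the Jacobian of the noiseless update has absolute row sums at most
$$1-\frac1{\kappa q}+C\sqrt\gamma\le1-\frac1{2\kappa q}.$$
The sampling and simulation errors add at most $2\sigma/q$ to each coordinate. The largest error $\chi$ therefore becomes at most $(1-1/(2\kappa q))\chi+2\sigma/q$ after one update. The iterates stay in $[0,4g]$, and after $m$ updates the error is at most $5\kappa\sigma\le m^{-0.45}$. This completes the induction. All grids, loops and simulations have polynomial expected size. □

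### A.3 Proof of Proposition 6

Choose $C_2$ so that $m$ is large, $n\le m^{0.001}$ and $\varepsilon\ge m^{-0.001}$. Implied constants may now also depend on $p_{\rm bl}$.

**Lemma 12.** *Suppose that the true branch lengths $b^*$ lie in $[f,g]$. With probability at least $1-1/m$, the following holds on the true topology for all $b^*/2\le b\le2b^*$. The third derivative of $\log L$ in any direction $w$ with $\|w\|_\infty\le1$ is at most $m^{1.05}$ in absolute value.*

*Proof.* Take $k=\lceil0.005\log m/\log d\rceil$, so that $d^{2k}=O(m^{0.01})$. By Lemma 8, with $\eta$ depending only on $d$, we have $\zeta_k\le m^{-100}$ with probability at least $1-1/m$. Assume this, and take expectations under $\bar\pi_1$.

Let $J=\sum_cJ_c$. The bound on $z$ in Section A.1 gives $\bar\pi_1\le\exp(CN)\bar\pi_0$. Conditioning on the endpoints of the paths gives $\bar\pi_0\exp(J)\le\exp(CN)$. Hence $\mathbb EJ^6=O(N^6)$.

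Let $S_c^{(j)}$ be the $j$th derivative of $J_c\log b(e)-H_c$ in direction $w$, and let $S^{(j)}=\sum_cS_c^{(j)}$. Each $S_c^{(j)}$ depends only on the closed neighbourhood of $c$, and is $O((1+J_c)f^{-j})$. Differentiating (1) gives
$$(\log L)'''=\mathbb ES^{(3)}+3\,\mathrm{Cov}(S^{(1)},S^{(2)})+\mathbb E\big(S^{(1)}-\mathbb ES^{(1)}\big)^3.$$
Expand this into terms indexed by one, two or three cells.

Consider a term with at least two cells, one of which is more than $k+2$ from the others. It is the covariance of two variables $Z,Z'$ that depend on sets of cells more than $k$ apart. With independent histories $\omega,\omega'$, it equals
$$\tfrac12\,\mathbb E\big[(Z(\omega)-Z(\omega'))(Z'(\omega)-Z'(\omega'))\big].$$
On the event $G$ of Lemma 9, exchange the components that meet the first set. This preserves the law and reverses the sign of the integrand, so $G$ contributes zero. By Cauchy–Schwarz, $G^c$ contributes $O(f^{-3}N^3\zeta_k^{1/2})\le m^{-40}$.

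There are $O(Nd^{2k})$ other terms. Each is $O(f^{-3}k^3)$, because $J_c\le k$ on tame histories and the other histories contribute at most $m^{-40}$ as before. The total is $O(m^{1.026}\log^3m)$. □

*Proof of Proposition 6.* With probability $1-O(nf)=1-O(m^{-0.004})$, all the true lengths lie in $[f,g-f]$. Run Algorithm 2 and let $\hat b$ be the lengths it returns. Parametrize the trees with the returned topology by
$$b=\hat b+m^{-0.4}z,\qquad z\in\mathbb R^p.$$
Call $[-1,1]^p$ the outer cube and $[-s,s]^p$ the inner cube, where $s=m^{-0.05}$.

By Proposition 5, the true tree lies in the inner cube with probability $1-O(m^{-0.004})$. Given the data and the algorithm's randomness, the true tree is distributed according to the posterior. Markov's inequality therefore shows that, with probability $1-O(m^{-0.002})$,
$$\text{the posterior mass of the inner cube is at least }1-m^{-0.002}.\tag{4}$$
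We work on the intersection of these events with that of Lemma 12. The outer cube then lies within the support of the prior, and within the region $b^*/2\le b\le2b^*$.

Run Algorithm 1 with accuracy $m^{-2}$ at the points $0$, $\pm\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ for $i<j$, where the $\mathbf e_i$ are the coordinate vectors. Proposition 2(b) applies to these data-dependent points because it holds simultaneously over the region. With probability $1-O(n^2/m)$, all the estimated log-likelihoods have error $O(1/m)$.

Let $\psi$ be the quadratic that interpolates them. By Lemma 12, $\log L$ is within $m^{1.05-1.2}=m^{-0.15}$ of its Taylor quadratic on the outer cube. Each coefficient of $\psi$ therefore differs from the Taylor coefficient by $O(m^{-0.15})$, and so
$$|\psi-\log L|=O(n^2m^{-0.15})\le m^{-0.1}\quad\text{on the outer cube}.\tag{5}$$
The prior density is constant there up to a factor $1+O(nm^{-0.4})$. By (4) and (5), the inner cube carries at least $0.9$ of the integral of $\exp\psi$ over the outer cube. We use this fact twice.

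First, the Hessian of $\psi$ is at most $-l^{-2}I$, where $l=m^{-0.02}$. Otherwise the second derivative exceeds $-l^{-2}$ in some unit direction. A line in that direction meets the inner cube in a segment of length at most $2s\sqrt p$. Start at the maximizer of $\psi$ on this segment, and move a distance $l$ along the line in a direction where the initial derivative is nonnegative. We remain in the outer cube, and $\psi$ falls by at most $1/2$. Integrating over parallel lines shows that the inner cube carries a fraction at most $4s\sqrt p/l=o(1)$, a contradiction.

Second, the maximizer $z^*$ of $\psi$ on $\mathbb R^p$ satisfies $\|z^*\|_\infty\le1/2$. Otherwise put $a=4s/\|z^*\|_\infty\le8s$. The map $z\mapsto z+a(z^*-z)$ does not decrease $\psi$, and has Jacobian $(1-a)^p\ge1/2$. It sends the inner cube to a subset of the outer cube that is disjoint from the inner cube. This again contradicts the fraction $0.9$.

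Thus $\exp\psi$ is proportional to a Gaussian density, whose mass outside the outer cube is at most $2p\exp(-m^{0.04}/8)$. Return the topology from Algorithm 2, the law of $\hat b+m^{-0.4}z$ under this Gaussian, and
$$\hat Z=(\text{prior probability of the topology})\prod_ep_{\rm bl}(\hat b(e))\;m^{-0.4p}\int_{\mathbb R^p}\exp\psi(z)\,dz.$$
The integral is explicit. Report failure if Algorithm 2 fails, if the outer cube leaves the support of the prior, or if $\psi$ is not strictly concave. By (4) and (5), the total variation error and the relative error of $\hat Z$ are $O(m^{-0.002})$. So is the total failure probability, and all three are at most $\varepsilon$. □
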